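# A Homotopy Principle for Localized Control of the Three-Dimensional Stationary Navier-Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary Navier-Stokes equations with no-slip condition are considered in a bounded $\mathcal C^2$ domain of dimension two or three. The viscosity and the $\mathcal C^1$ body force are arbitrary, and the control acts in an arbitrarily small open set $\omega$. The set of all state-control pairs is proved to be contractible, and in fact diffeomorphic to a Hilbert space. In particular, any two steady flows are joined by a path of steady flows controlled only in $\omega$. This follows from a deformation theorem: controls acting in a connected open set $O\supset\omega$ can be moved into $\omega$, continuously in finitely many parameters, with an arbitrarily small change of the velocity outside $O$. For state constraints on the complement of $O$, neither strict feasibility nor the homotopy type of the strictly feasible set depends on $\omega$. No bound on the controls and no stability of the flows is asserted.

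## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain with boundary $\Gamma$ of class $\mathcal C^2$. Let $\nu,\alpha>0$, $f\in\mathbf C^1(\overline\Omega)$ and $z_d\in\mathbf L^2(\Omega)$. This paper is motivated by the problem

$$(\mathcal P_\omega)\qquad\begin{cases}\min\ J(y,u)=\frac12\int_\Omega|y-z_d|^2\,dx+\frac\alpha2\int_\omega|u|^2\,dx\\[2pt] \text{subject to }\ -\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+u\ \text{ in }\Omega,\\ \qquad\operatorname{div}y=0\ \text{ in }\Omega,\qquad y|_\Gamma=0,\\ \qquad u=0\ \text{ outside }\omega,\qquad y|_K\in C.\end{cases}$$

Here $\omega\subset\Omega$ is open and non-empty, $K\subset\Omega$ is compact, and $C\subset\mathbf C(K)$ is closed.

De los Reyes and Griesse [5] analyzed the case $\omega=\Omega$, with the suppression of backward flow as a motivation. In that case every solenoidal field is a state, since the equation can be solved for $u$ [5, Remark 3.4]. Thus the state-control pairs are parametrized by a linear space, and feasibility is a kinematic question.

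A real actuator occupies a small region, usually away from $K$. The flow must then satisfy the nonlinear equation exactly in most of the domain. Optimality conditions describe the admissible set near a given pair. They do not say whether it is empty, or how it looks globally. We show that both features of the case $\omega=\Omega$ have counterparts for every $\omega$ and every Reynolds number.

For an open set $A\subset\Omega$, let $\mathcal M(A)$ be the set of pairs $(y,u)\in\mathbf H^2(\Omega)\times\mathbf L^2(\Omega)$ which solve the state equations with $u=0$ outside $A$. The main results are

- (*i*) Theorem 3.1. If $O\supset\omega$ is open and connected, every disc in $\mathcal M(O)$ with boundary in $\mathcal M(\omega)$ can be deformed into $\mathcal M(\omega)$. The boundary stays fixed, and the velocities change arbitrarily little outside $O$.
- (*ii*) Theorem 3.3. The set $\mathcal M(\omega)$ is diffeomorphic to a Hilbert space.
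- (*iii*) Theorem 3.4. If $\Omega\setminus K$ is connected and contains $\omega$, every solution defined near $K$ is a uniform limit on $K$ of controlled flows. Moreover, the homotopy type of the strictly feasible set does not depend on $\omega$.

For a fixed generic force, the set of steady states is finite [9], and it need not be a single point. Whether its points can be connected by varying a localized force matters for the method of quasi-static deformations. This method steers between steady states lying in one connected component; see Coron and Trélat [4] and, for Couette flows, Schmidt and Trélat [17]. By (*ii*), there is only one component.

Approximate controllability of linear stationary problems follows from unique continuation; see [15] for Stokes systems. Runge theorems are known for the unsteady Stokes system [12] and for the $p$-Laplace equation [19]. For nonlinear equations such properties can fail, as the Keller-Osserman bound shows for $\Delta y=y^3$. The time-dependent Navier-Stokes equations are globally controllable with Navier conditions [2, 3], and the no-slip case is treated in the recent preprint [13]. Those controls vary in time and do not produce steady states. We are not aware of a published result on the topology of $\mathcal M(\omega)$ for large data.

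The proof borrows several ideas. As in Coron's return method [2], a large potential flow carries vorticity to and from the control region. The support of the control is moved like a pole in Runge's theorem, and the form of (*i*) is modeled on the parametric Oka principle [11]. We also use Witten's conjugation and factorization [18], and an inner-outer gluing scheme as in [6]. The new ingredient is a uniform approximate right inverse for the linearization at a rapidly oscillating potential flow which is exponentially large inside a solid torus and exponentially small outside. In three dimensions it has to overcome vortex stretching by an exponentially large strain.

Section 2 treats the linearized state equations. Section 3 reduces the main results to one elementary deformation. Section 4 constructs the right inverse, and Section 5 the elementary deformation.

## 2. State Equations

We write $V=\{v\in\mathbf H_0^1(\Omega):\operatorname{div}v=0\}$ and $\mathcal W=\mathbf H^2(\Omega)\cap V$. Replacing $(y,p,f,u)$ by $(y/\nu,p/\nu^2,f/\nu^2,u/\nu^2)$, we assume $\nu=1$. Vector fields are identified with 1-forms, $d^*$ is the codifferential, and $i_y$ is contraction with $y$. With $\pi=p+|y|^2/2$, the state equations read

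$$\mathcal N(y)+d\pi=f+u,\qquad\operatorname{div}y=0,\qquad\mathcal N(y):=d^*dy+i_y\,dy.\tag{2.1}$$

We use the $\mathbf W^{1,q}$ and $\mathbf W^{2,q}$ estimates for the Stokes problem, and Bogovskii's right inverse of the divergence, as found in [10].

The first lemma is essentially due to Fabre and Lebeau [8]. We recall their argument.

**Lemma 2.1.** *Let $z\in\mathbf H^2(\Omega)$ and $\pi\in H^1(\Omega)$ satisfy $\operatorname{div}z=0$ and $|\Delta z-\nabla\pi|\le c|\nabla z|$. If $z=0$ in $\omega$, then $z=0$.*

*Proof.* It suffices to show that if $z$ vanishes in a small ball, it vanishes in the doubled ball. After a dilation, the ball is $B_1$, $c$ is small, and we may take $\pi=0$ in $B_1$.

For a suitable radially decreasing $\phi$, large $t$, and $v$ supported in $\{1\le|x|\le3\}$ with $\Delta v=F_0+\operatorname{div}F_1$, the Carleman estimate

$$t\|e^{t\phi}\nabla v\|^2\le c_0\big(\|e^{t\phi}F_0\|^2+t^2\|e^{t\phi}F_1\|^2\big)$$

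holds in $L^2$ [8, 14]. Apply it to $\chi\pi$ and $\chi z$, where the cutoff $\chi$ equals one on $B_2$, and use $\Delta\pi=-\operatorname{div}(\Delta z-\nabla\pi)$. This gives

$$\|e^{t\phi}\nabla(\chi z)\|^2\le c_1c^2\|e^{t\phi}\nabla(\chi z)\|^2+O(e^{2t\phi(2)}).$$

Absorb the first term on the right and let $t\to\infty$. □

For $0<\varepsilon\le1$ and a triple $\mathbf w=(w,\pi_w,\hat u)$, put

$$\|\mathbf w\|_\varepsilon=\|w\|_{L^q}+\|\hat u\|_{L^q}+\varepsilon\big(\|w\|_{W^{1,q}}+\|\pi_w\|_{L^q}\big)+\varepsilon^2\big(\|w\|_{W^{2,q}}+\|\pi_w\|_{W^{1,q}}\big),$$

$$[F]_\varepsilon=\|F\|_{(W^{2,q'}\cap W_0^{1,q'})'}+\varepsilon\|F\|_{W^{-1,q}}+\varepsilon^2\|F\|_{L^q}.$$

**Lemma 2.2.** *Let $2\le q<\infty$, and let $a\mapsto y_a\in\mathbf W^{2,q}\cap V$ be continuous on a compact metric space. There are a finite-dimensional space $\mathcal E\subset\mathbf C_c^\infty(\omega)$ and bounded linear operators*

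$$\mathcal R_a:\mathbf L^q\to(\mathbf W^{2,q}\cap V)\times W^{1,q}\times\mathcal E,$$

*continuous in $a$, such that $(w,\pi_w,\hat u)=\mathcal R_aF$ solves*

$$-\Delta w+B_aw+d\pi_w=F+\hat u,\qquad B_aw:=i_w\,dy_a+i_{y_a}dw.$$

*If $q>d$, then $\|\mathcal R_aF\|_\varepsilon\le c[F]_\varepsilon$ uniformly in $a$ and $\varepsilon$.*

*Proof.* As $B_a$ is a compact perturbation of the Stokes operator, the range of the left-hand side is closed and has finite codimension. By Stokes regularity, its annihilator consists of fields $z\in\mathcal W$ with $-\Delta z-(\nabla z+\nabla z^T)y_a+\nabla\pi=0$. By Lemma 2.1, no non-zero such field annihilates $\mathbf C_c^\infty(\omega)$. Hence finitely many controls make the operator surjective. Surjectivity is an open condition, and a partition of unity in $a$ gives right inverses $\mathcal R_a^0$.

For $q>d$ we improve them. Let $\mathcal S$ be the Stokes solution operator, and set $w_1=\mathcal SF$ and $w_2=-\mathcal SB_aw_1$. Define $\mathcal R_aF$ as the sum of these two solutions, with their pressures, and $\mathcal R_a^0(-B_aw_2)$. The Stokes estimates and duality give the required bound for $w_1$. Since $y_a\in\mathbf C^1$, the operator $B_a$ maps $\mathbf L^q$ to $\mathbf W^{-1,q}$ and $\mathbf W^{1,q}$ to $\mathbf L^q$. This bounds $w_2$ and gives $\|B_aw_2\|_{L^q}\le c\|w_1\|_{L^q}$. □

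## 3. The Deformation Theorem and the Admissible Set

Let $D^n$ be the closed unit ball of $\mathbb R^n$. For $n=0$ it is a point with empty boundary.

**Theorem 3.1.** *Let $\emptyset\ne\omega\subset O\subset\Omega$ be open, with $O$ connected. Let $a\mapsto(y_a,u_a)$ be a continuous map from $D^n$ to $\mathcal M(O)$ which sends $\partial D^n$ into $\mathcal M(\omega)$. For every $\epsilon_0>0$ there is a homotopy $(y_{a,t},u_{a,t})\in\mathcal M(O)$, $0\le t\le1$, such that*

1. *$(y_{a,t},u_{a,t})=(y_a,u_a)$ if $t=0$ or $a\in\partial D^n$;*
2. *$(y_{a,1},u_{a,1})\in\mathcal M(\omega)$ for all $a$;*
3. *$|y_{a,t}-y_a|<\epsilon_0$ on $\overline\Omega\setminus O$ for all $a$ and $t$.*

The proof repeats one elementary deformation, whose geometry we now fix. For $d=3$ we use toroidal coordinates

$$x_1+ix_2=\rho e^{i\phi},\qquad\rho=h\sinh\tau,\qquad x_3=h\sin\sigma,\qquad h=(\cosh\tau-\cos\sigma)^{-1}.$$

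For $d=2$, let $\sigma$ be the polar angle, $\tau=\frac12+\log(5/|x|)$ and $h=|x|$. Put

$$T=\{\tfrac12<\tau\le\infty\},\qquad T^-=\{2\le\tau\le\infty\}.$$

For $d=3$, the set $\{\tau\ge\tau_0\}$ is a solid torus with inner radius $\tanh(\tau_0/2)$ and outer radius $\coth(\tau_0/2)$. In both dimensions, $T^-\subset B_2$, $\{\tau\ge\frac14\}\subset B_9$, and finitely many rotations of $T$ cover $\{1\le|x|\le4\}$.

A large exponent $q>d$, depending only on $d$, is fixed in Section 5. A family of pairs is called *regular* if it is continuous with values in $\mathbf W^{2,q}\times\mathbf L^q$.

**Proposition 3.2.** *Let $\omega\subset A\subset\Omega$ be open, with $B_{2R}(x_0)\subset A$ and $\overline B_{9R}(x_0)\subset\Omega$. Let $T'$ be a copy of $RT$, rotated and centered at $x_0$. For every $\epsilon_0>0$, every regular family $(y_a,u_a)\in\mathcal M(\Omega)$ over a compact metric space is the start of a regular homotopy in $\mathcal M(\Omega)$ with*

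$$|u_{a,t}|\le|u_a|\ \text{ outside }A,\qquad u_{a,1}=0\ \text{ in }T'\setminus A,\qquad|y_{a,t}-y_a|<\epsilon_0\ \text{ outside }B_{9R}(x_0).$$

This is proved in Section 5.

*Proof of Theorem 3.1.* After a small radial reparametrization, the pairs lie in $\mathcal M(\omega)$ for $a$ in a collar of $\partial D^n$. Approximate $u_a$ in $\mathbf L^2$, uniformly in $a$, by a finite sum $\tilde u_a=\sum\chi_i(a)u^i$ with $u^i\in\mathbf C_c^\infty(O)$. We can arrange that $\tilde u_a$ is supported in $\omega$ for $a$ in a smaller collar.

By Lemma 2.2 with exponent 2, the equation

$$\mathbf w=\mathcal R_a\big(t(\tilde u_a-u_a)-i_w\,dw\big)$$

has a unique small solution. It is continuous in $(a,t)$ and zero for $t=0$. It deforms the family within $\mathcal M(O)$, and within $\mathcal M(\omega)$ on the smaller collar. At $t=1$ the controls are $\tilde u_a+\hat u_a$, so the family is regular by Stokes regularity.

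We multiply $t$ by a function of $a$ which vanishes on $\partial D^n$ and equals one on a slightly smaller closed ball $P$. It remains to deform a regular family over $P$, keeping it fixed near $\partial P$, where it lies in $\mathcal M(\omega)$. Its controls vanish outside $\omega\cup K_0$ for some compact $K_0\subset O$.

Next we construct open sets $\omega=A_0\subset\dots\subset A_m\subset O$ with $K_0\subset A_m$ and $A_{i+1}=A_i\cup T_i$. Each pair $(A_i,T_i)$ is to be as in Proposition 3.2, with the ball $\overline B_{9R}$ contained in $O$. If the current set contains $B_{2R}(x)$ and $\overline B_{9R}(x)\subset O$, then after finitely many additions it contains $B_{4R}(x)$. It then contains $B_{2R}(x')$ whenever $|x'-x|\le R$. Since $O$ is connected, for small $R$ finitely many such steps lead from a ball in $\omega$ to a cover of $K_0$.

Apply Proposition 3.2 for $i=m-1,\dots,0$. The $i$-th homotopy stays in $\mathcal M(A_{i+1})$, ends in $\mathcal M(A_i)$, and keeps in $\mathcal M(A_i)$ the pairs which start there. The latter include all pairs in a neighborhood of $\partial P$. We may therefore multiply $t$ by a function of $a$ which vanishes near $\partial P$ and equals one outside that neighborhood. The end of the homotopy still lies in $\mathcal M(A_i)$. Concatenating these homotopies, with sufficiently small tolerances, proves the theorem. □

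**Theorem 3.3.** *For every non-empty open $\omega\subset\Omega$, the set $\mathcal M(\omega)$ is a contractible smooth submanifold of $\mathcal W\times\mathbf L^2(\omega)$. It is diffeomorphic to the Hilbert space $\ell^2$.*

*Proof.* The set is the zero set of the Leray projection of $\mathcal N(y)-f-u$. This map is a submersion by Lemma 2.2, so $\mathcal M(\omega)$ is a separable Hilbert manifold of infinite dimension.

By (2.1), $\mathcal M(\Omega)$ is homeomorphic to the linear space $\mathcal W\times H^1(\Omega)/\mathbb R$. Thus every sphere in $\mathcal M(\omega)$ bounds a disc in $\mathcal M(\Omega)$. By Theorem 3.1 with $O=\Omega$, it bounds one in $\mathcal M(\omega)$. The case $n=0$ shows that $\mathcal M(\omega)\neq\emptyset$.

A weak homotopy equivalence between metrizable Banach manifolds is a homotopy equivalence [16]. Homotopy equivalent separable Hilbert manifolds of infinite dimension are diffeomorphic [1, 7]. The claim follows. □

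A *local flow* is a velocity $v$ such that, for some pressure, $(v,p)\in\mathbf H^2\times H^1$ solves the Navier-Stokes equations with force $f$ in a neighborhood of $K$. No boundary condition is imposed. We denote by $\mathcal T^\circ(A)$ the set of pairs in $\mathcal M(A)$ with $y|_K\in\operatorname{int}C$.

**Theorem 3.4.** *Suppose that $O=\Omega\setminus K$ is connected and contains $\omega$.*

1. *Every local flow is a uniform limit on $K$ of states of pairs in $\mathcal M(\omega)$.*
2. *The inclusion $\mathcal T^\circ(\omega)\subset\mathcal T^\circ(O)$ is a homotopy equivalence.*
3. *If some local flow belongs to $\operatorname{int}C$, then $(\mathcal P_\omega)$ is strictly feasible and has a global optimal solution.*

*Proof.* Let $\chi$ be a cutoff which equals one near $K$ and is supported in the domain of the local flow $v$. Then $\operatorname{div}(\chi v)$ has mean zero and compact support in the connected set $O$. A Bogovskii correction gives $y\in\mathcal W$ with $y=v$ near $K$. With the pressure $\chi p$, this defines a pair in $\mathcal M(O)$. Theorem 3.1 with $n=0$ gives (1).

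For a disc in $\mathcal T^\circ(O)$ and small $\epsilon_0$, the homotopy of Theorem 3.1 stays in $\mathcal T^\circ(O)$. Hence the inclusion is a weak homotopy equivalence, and [16] gives (2).

Feasibility in (3) follows from (1). A minimizing sequence is bounded in $\mathcal W\times\mathbf L^2$ by the estimate $\|y\|_{\mathbf H^2}\le c(1+\|f+u\|^3_{\mathbf L^2})$ of [5, Proposition 2.4]. A subsequence converges weakly, with uniform convergence of the states. Its limit is feasible and optimal. □

**Example** (backward flow). Under the hypothesis of Theorem 3.4, the constraint $y_1\ge1$ on $K$ is strictly feasible for all $\nu$ and $f$. To see this, extend $f$ with mean zero to a large periodic box, and solve there for $v=(c,0,\dots,0)+w$ with $w$ of mean zero. The term $c\,\partial_1w$ drops out on testing with $w$ and $\Delta w$. Thus $w$ is bounded in $\mathbf H^2\subset\mathbf L^\infty$ independently of $c$, and $v_1>1$ for large $c$.

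**Example** (minimal speed). Let $d=3$ and $f=0$, and let $K$ be a solid torus of revolution about the $x_3$-axis, disjoint from $\omega$. Take the non-convex constraint $y_1^2+y_2^2\ge1$ on $K$, which is the lower bound in the set $C_2$ of [5]. The potential flows $v_1-iv_2=c_n(x_1+ix_2)^n$, $v_3=0$, $n\in\mathbb Z$, satisfy it strictly for large $c_n$.

By Theorem 3.4, every winding number of $(y_1,y_2)$ along $K$ occurs among the feasible pairs. The winding number is locally constant under uniform convergence, so $J$ attains a minimum in each class. Hence $(\mathcal P_\omega)$ has infinitely many local minimizers in $\mathcal W\times\mathbf L^2(\omega)$, for all $\nu$, $\alpha$ and $z_d$.

**Remark 3.5.** These are statements about pairs $(y,u)$. The controls constructed below are very large. We do not claim that the associated state is unique or dynamically stable.

## 4. Linearization at an Oscillating Potential Flow

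Let $N$ be a large integer and $\varepsilon=1/N$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$. We write the formulas for $d=3$. For $d=2$, delete $Z$, its frequency $k$ and all third components, and take $X=s$, $\psi=e^s\sin Y$ and $\rho=1$; the potential terms in (4.1) and (4.13) are then absent.

### 4.1. The potential flow

We have $|dx|^2=h^2(d\tau^2+d\sigma^2+\sinh^2\tau\,d\phi^2)$ and

$$\Delta(\rho^{-1/2}F)=\rho^{-1/2}h^{-2}\Big(F_{\tau\tau}+F_{\sigma\sigma}+\frac{F_{\phi\phi}+F/4}{\sinh^2\tau}\Big).\tag{4.1}$$

Put $s=N(\tau-\frac12)$, $Y=N\sigma$, $Z=N\phi\sinh\frac12$ and $b=\sinh\tau/\sinh\frac12$. We work in the metric

$$g=N^2|dx|^2=h^2(ds^2+dY^2+b^2dZ^2).$$

Let $c_N$ solve $c''+2Nc'=\frac34c/\sinh^2\tau$, with $c=1$ and $c'=0$ at $\tau=\frac1{10}$. Then

$$c_N'(\tau)=\frac34\int_{1/10}^\tau e^{-2N(\tau-t)}\frac{c_N(t)}{\sinh^2t}\,dt.$$

Hence $c_N\ge1$, and $c_N$ and its derivatives are bounded on $[\frac16,5]$ uniformly in $N$. Define $U$ by

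$$i_U\mathrm{vol}_g=d\psi\wedge dZ,\qquad\psi=\rho^{1/2}c_N\,e^s\sin Y.$$

By (4.1), $\rho^{-1}\psi e^{i\phi}$ is harmonic. Thus $U$ is a multiple of the curl of the harmonic solenoidal field $\rho^{-1}\psi\,e_\phi$. In particular, $\operatorname{div}U=0$ and $dU=0$.

We extend $g$ and $U$ to the cylinder $\Sigma$ on which $s\in\mathbb R$ and $Y,Z$ are periodic. To do so, we replace $\tau$ in $h,b,\rho,c_N$ by a fixed smooth function of $\tau$ which has values in $[\frac16,5]$, equals $\tau$ on $[\frac15,4]$, and is constant near $\pm\infty$. The field $U$ remains solenoidal. Only the part $\Sigma_0=\{\frac14<\tau<3\}$ will be used in $\Omega$.

Define $r=e^X$ by $hbr=\rho^{1/2}c_Ne^s$, so that $\psi=hbr\sin Y$. The difference $X-s$ is bounded, and its derivatives are $O(\varepsilon)$. In the coordinates $(X,Y,Z)$,

$$\begin{aligned}h^{-2}g&=dX^2+dY^2+b^2dZ^2+O(\varepsilon),\\ h^2U&=r(\cos Y+O(\varepsilon))\,\partial_X-r\sin Y\,(1+O(\varepsilon))\,\partial_Y.\end{aligned}\tag{4.2}$$

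The error bounds hold with all derivatives. The functions $h$ and $b$ are bounded above and below, their derivatives are $O(\varepsilon)$, and $b=1+O(\varepsilon\langle X\rangle)$, where $\langle X\rangle=(1+X^2)^{1/2}$.

On differential forms we consider

$$\mathcal L=h^2(d^*d+dd^*+\mathrm{Lie}_U),$$

and we write $L$ for its action on functions. The operator $h^{-2}\mathcal L$ commutes with $d$.

The *flat model* on $\mathbb R^d$, marked by a subscript 0, is given by $\varepsilon=0$ and $h=b=1$. With $\varphi=r\cos Y$, it has $U=\nabla\varphi$ and

$$L_0=-\Delta+\nabla\varphi\cdot\nabla,\qquad\mathcal L_0m=L_0m+(\nabla^2\varphi)m\quad\text{for 1-forms }m.$$

The non-zero eigenvalues of $\nabla^2\varphi$ are $\pm r$. Let $\bar r=1+r$. By (4.2), Bochner's formula and Kato's inequality, forms of degree one or two satisfy

$$(L+D-r-c\varepsilon\bar r)|m|\le|(\mathcal L+D)m|\tag{4.3}$$

in the weak sense, for every scalar function $D$. The term $-r$ accounts for stretching.

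### 4.2. Barriers

Introduce $\xi=\sqrt{2r}\cos(Y/2)$ and $\eta=\sqrt{2r}\sin(Y/2)$, so that $\xi^2+\eta^2=2r$. On functions independent of $Z$,

$$L_0=\frac r2\big(-\partial_\xi^2-\partial_\eta^2+\xi\partial_\xi-\eta\partial_\eta\big).\tag{4.4}$$

The fluid arrives from $X=+\infty$ along the *inflow sheets* $Y=Y_j=(2j+1)\pi$, where $\xi=0$. It returns along the sheets $\eta=0$. We write $\zeta=Y-Y_j$ for the nearest $Y_j$.

For a large constant $\Lambda_0$ and $0<\delta\le\frac1{100}$, to be fixed later, set

$$e_\theta=(r/\bar r)^\theta,\qquad W_0=(\Lambda_0+\xi^2)^2(\Lambda_0+\eta^2)^{-21/20},\qquad W_1=\langle\xi\rangle^{1+2\delta}\langle\eta\rangle^{\delta-1}.$$

The weight $W_0$ will bound 1-forms, and $W_1$ their exterior derivatives. The factor $e_\theta$ describes decay as $X\to-\infty$. Directly from the definitions,

$$|\zeta|+\bar r^{-1/2}\lesssim W_1\lesssim\bar r^{2\delta}|\sin(Y/2)|^{\delta-1},\qquad W_1\lesssim\bar r^{3/5}W_0.\tag{4.5}$$

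By a *weight* we mean a product $W$ of powers of $r$, $\bar r$, $c+\xi^2$ and $c+\eta^2$, with $c\ge1$. Note that

$$2\partial_X=\xi\partial_\xi+\eta\partial_\eta,\qquad2r\sin Y\,\partial_Y=\xi^2\eta\partial_\eta-\eta^2\xi\partial_\xi.$$

Together with (4.2), this gives for every weight

$$|\nabla\log W|^2+|U\cdot\nabla\log W|+|LW|/W\lesssim\bar r,\qquad|(L-L_0)W|\lesssim\varepsilon\bar rW.\tag{4.6}$$

**Lemma 4.1.** *If $|m|\le W$ and $|\mathcal Lm|\le\bar rW$ for a weight $W$, then $|\nabla m|\lesssim\bar r^{1/2}W$.*

*Proof.* Fix a point, let $\bar r_0$ be the value of $\bar r$ there, and let $x(t)$ be the trajectory of $h^2U$ through it. Consider

$$\tilde m(t,x)=m\big(x(t/\bar r_0)+\bar r_0^{-1/2}x\big)$$

on a small fixed parabolic cylinder. Since $|\nabla(h^2U)|\lesssim\bar r$, it solves a uniformly parabolic system with scalar Lipschitz principal part and bounded lower order coefficients. The right-hand side is $\mathcal Lm/\bar r_0$. By (4.6), $W$ varies by a bounded factor on the cylinder. Interior parabolic $L^p$ estimates, with $p$ large, bound $\nabla\tilde m(0,0)$. □

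**Lemma 4.2.** *There are constants $\Lambda_0,\Lambda,X_0$ and a smooth function $D(X)\ge0$, constant for $X\le X_0-1$ and zero for $X\ge X_0$, all independent of $\delta$ and $N$, with the following properties. Let $0<\theta\le\frac12$ and let $N$ be large. Parts (1) and (2) hold both on $\Sigma$ and in the flat model.*

1. *If $|F|\le e_\theta\bar rW_0$, then $(\mathcal L+D)m=F$ has a unique solution $m=\mathcal GF$ with $|m|\lesssim e_\theta W_0$. If also $|F|+|\nabla F|\le rW_1$ for $X\ge X_0$, then $|dm|\lesssim e_\theta W_1$.*
2. *If $|F|\le e_\theta\bar r^{2/5}W_1$, then $(\mathcal L+\Lambda\bar r)m=F$ has a unique solution $m=\mathcal G'F$ with $|m|\lesssim e_\theta\bar r^{-3/5}W_1$.*
3. *Let $F$ and $F_0$, both periodic, satisfy the first hypothesis of (1), or both that of (2). Suppose that $|\nabla F_0|+\varepsilon^{-\beta}|F-F_0|\le e_\theta\bar r^{\,n}$ with $\beta>0$. Then the solution $m$ on $\Sigma$ and the flat solution $m_0$ satisfy $|m-m_0|\lesssim\varepsilon^{\beta'}e_{\theta/2}\bar r^3$, where $\beta'=\beta'(\beta,n)>0$.*

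*Proof.* (1) Let $W_0'=(\Lambda_0+\xi^2)^{5/2}(\Lambda_0+\eta^2)^{-41/40}$. Then $W_0/W_0'\lesssim\bar r^{-1/40}$. By (4.4),

$$\frac{L_0W_0}{W_0}=\frac r2\Big(\frac{4\xi^2}{\Lambda_0+\xi^2}+\frac{2.1\,\eta^2}{\Lambda_0+\eta^2}+O(\Lambda_0^{-1})\Big).$$

The same formula holds for $W_0'$ with coefficients $5$ and $2.05$. Since $\max(\xi^2,\eta^2)\ge r$, we can choose $\Lambda_0$ and then $X_0$ so that $LW\ge1.01\,rW$ for $X\ge X_0-1$. Here $W$ is $e_\theta W_0$ or $e_\theta W_0'$, with $0\le\theta\le\frac12$. Taking $D$ large for $X\le X_0-1$, we obtain

$$(L+D-r-c\varepsilon\bar r)W\gtrsim\bar rW\quad\text{everywhere}.\tag{4.7}$$

We also arrange that $r^2/4-r+D\ge1$ and $\{s\le1\}\subset\{X<X_0\}$. In the flat model, (4.7) persists if $W$ is multiplied by $\exp(\pm c\langle(Y,Z)-(Y',Z')\rangle)$, with $c$ small and any center $(Y',Z')$.

By (4.3) and (4.7), Dirichlet problems on exhausting domains are solvable with a uniform bound. This gives existence. Comparison with small multiples of $W_0'$ gives uniqueness; in the flat model we include the growing lateral factor. The decaying lateral factor shows that $\mathcal G_0$ has exponential off-diagonal decay in $(Y,Z)$.

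Lemma 4.1 gives

$$|dm|\lesssim e_\theta\bar r^{1/2}W_0\lesssim e_\theta\langle\xi\rangle^5\langle\eta\rangle^{-1.1}.\tag{4.8}$$

This proves the bound for $dm$ on $\{|\xi|\le\xi_0\}$, for any fixed $\xi_0$.

For large $\xi_0$, we have $X>X_0$ on $\{|\xi|>\xi_0\}$. There $\mathcal L\,dm=h^2d(h^{-2}F)=O(rW_1)$. The function

$$G(\eta)=\int_{\mathbb R}|t|^{\delta-1}e^{-(\eta-t)^2/2}\,dt\asymp\langle\eta\rangle^{\delta-1}$$

is a self-similar profile of the heat equation, and satisfies $-G''-\eta G'=(1-\delta)G$. Hence $\widetilde W=|\xi|^{1+2\delta}G(\eta)$ is comparable to $W_1$ in this region, obeys (4.6), and satisfies

$$L_0\widetilde W=\tfrac r2\big(2+\delta-O(\xi_0^{-2})\big)\widetilde W.$$

For large $\xi_0$ and $N$, it therefore satisfies (4.7). So does $|\xi|^6G(\eta)$, which dominates (4.8) at infinity. Compare $|dm|$ with $c\widetilde W+t|\xi|^6G$ and let $t\downarrow0$.

(2) By (4.6), for large $\Lambda$ the weights $e_\theta\bar r^{-3/5}W_1$ and $e_\theta\bar r^{2/5}W_1$, $0\le\theta\le\frac12$, satisfy (4.7) with $\Lambda\bar r$ in place of $D$. Existence, uniqueness and lateral decay follow as before.

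(3) Schauder estimates bound $m_0$ in $C^2$ by $e_\theta$ times a power of $\bar r$. The coefficients of $\mathcal L-\mathcal L_0$ are $O(\varepsilon\langle X\rangle\bar r)$. Assume $\beta\le1$. For small $c>0$, the equation for $m-m_0$ then has right-hand side $O(\varepsilon^{\beta/2}e_{\theta/2})$ on $\{r\le N^c\}$.

In case (1), on $\{r\ge N^c\}$ we have $|m|+|m_0|\lesssim N^{-c/40}W_0'$. Comparison with $\varepsilon^{\beta'}e_{\theta/2}W_0'$ proves the claim. In case (2), use $\bar r^{2/5}W_1$ in place of $W_0'$. □

### 4.3. Reduction to a layer

We next reduce general right-hand sides to ones supported in $\{X\le X_0\}$.

In the strip $\{X>-1,\ |\zeta|<1\}$, backward trajectories of $U$ satisfy $d\zeta/dX=-(1+O(\varepsilon))\tan\zeta$. They approach the inflow sheet and reach $X=+\infty$ in finite time. Let $t$ denote this time, that is, the integral of $dX/|U^X|$ along the backward trajectory.

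Since the equation for $\zeta$ is contracting, $rt$ has bounded derivatives of all orders. If $h_j$ is the value of $h$ at $X=0$, $Y=Y_j$, then

$$h_j^{-2}\,rt=\zeta/\sin\zeta+O(\varepsilon\langle X\rangle),$$

again with all derivatives.

We have $Ut=1$ and $U\psi=UZ=0$. Therefore $\mathrm{Lie}_U$ annihilates $dt$, $d\psi$ and $dZ$, and $dt\wedge d\psi\wedge dZ=\mathrm{vol}_g$. In particular, $r\,dt$, $r^{-1}d\psi$, $dZ$ is a uniformly non-degenerate frame.

Fix a cutoff $\vartheta(X,\zeta)$ with bounded derivatives, supported in $\{X>0,|\zeta|<1\}$ and equal to one on $\{X\ge1,|\zeta|\le\frac12\}$. Its copy on the $j$-th strip is denoted by $\vartheta_j$.

We consider three kinds of right-hand sides:

$$\begin{gathered}\|F^\flat\|_{C^{1/2}(B_1(x))}\le e_{1/2}\bar r^{1/100},\qquad|F'|\le e_{1/2}\bar r^{2/5}W_1,\\ |F''|\le e_{1/2}\bar rW_0,\qquad|F''|+|\nabla F''|\le e_{1/2}\bar rW_1.\end{gathered}\tag{4.9}$$

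**Lemma 4.3.** *There is a linear map $(F^\flat,F',F'')\mapsto(m,S)$, independent of $\delta$, such that under (4.9)*

$$\mathcal Lm=F^\flat+F'+F''-S,\qquad\operatorname{supp}S\subset\{X\le X_0\},\qquad|dm|\lesssim e_{1/2}W_1,$$

*and $|m|+|\nabla m|+|S|+|\nabla S|\lesssim e_{1/2}$ for $X\le X_0$. Moreover, $m=m^\flat+O(W_0)$, where $|m^\flat|\lesssim\bar r^{-0.99}$, and $m^\flat=0$ if $F^\flat=0$. The same holds in the flat model.*

*Proof.* Restrict the coefficients of $F^\flat$ to an inflow sheet, and mollify them in $(X,Z)$ at the scale $\bar r^{-1/4}$. Write the result as $F_1\,dt+F_2\,d\psi+F_3\,dZ$. On the sheet, solve

$$h^2U^X\partial_Xc_i=F_i,\qquad c_1|_{X=0}=0,\qquad c_2|_{X=+\infty}=c_3|_{X=+\infty}=0.$$

On the strip put $m^\flat=\vartheta_j(c_1\,dt+c_2\,d\psi+c_3\,dZ)$, with $c_i=c_i(X,Z)$. The functions $c_1$, $r^2c_2$ and $rc_3$ are $O(r^{1/100})$, and so are their $X$-derivatives. Also $|\nabla^nm^\flat|\lesssim r^{-0.99+n/4}$ for $n\le2$.

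Where $\vartheta_j=1$, the errors due to mollification, to leaving the sheet and to viscosity give

$$|F^\flat-\mathcal Lm^\flat|\lesssim r^{1/100}\big(r^{-1/8}+|\zeta|^{1/2}+r^{-1/2}\big).$$

Elsewhere the error is $O(e_{1/2}\bar r^{1/100})$. By (4.5), it is $O(e_{1/2}\bar r^{2/5}W_1)$ everywhere. Now set

$$m'=\mathcal G'(F'+F^\flat-\mathcal Lm^\flat),\qquad m''=\mathcal G(F''+\Lambda\bar rm'),$$

and $m=m^\flat+m'+m''$, $S=Dm''$. Lemma 4.1 gives $|\nabla m'|\lesssim e_{1/2}\bar r^{-1/10}W_1$. Together with (4.5), this shows that $\bar rm'$ satisfies the bounds required of $F''$, up to a constant. The assertions follow from Lemmas 4.1 and 4.2. □

To remove $S$ while keeping decay as $X\to-\infty$, we send data in along the inflow sheets. For functions $\gamma=(\gamma_j^i(Z))$ with uniformly bounded derivatives of each order, let

$$\mu_\gamma=\sum_j\vartheta_j\big(\gamma_j^1\,h_j^{-2}dt+\gamma_j^2\,h_j^{-d}\psi\,dt+\gamma_j^3\,dZ\big).$$

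We call the three terms *modes*. The form $\mu_\gamma$ is bounded with all derivatives, and $\mathrm{Lie}_U$ annihilates the expression in parentheses. Hence $\mathcal L\mu_\gamma$ splits as in (4.9):

- the terms containing $U\vartheta_j$ are of type $F''$;
- the viscous term of the first mode is $O(1/r)$ and is taken as $F'$;
- the remaining viscous terms are taken as $F^\flat$.

Let $(m,S)$ be given by Lemma 4.3, and define

$$m_\gamma=\mu_\gamma-m,\qquad\mathcal K\gamma=\mathcal Lm_\gamma=S.$$

The flat operator $\mathcal K_0$ commutes with translations in $Z$ and with translations by $2\pi$ in $Y$. It has exponential off-diagonal decay in $(Y,Z)$.

The forms $\mu_\gamma$ and $m^\flat$ differ from their flat versions by $O(\varepsilon\bar r^{\,n})$ in $C^2$, for some $n$. Two applications of Lemma 4.2 (3) therefore give, for some $\beta>0$,

$$|(\mathcal K-\mathcal K_0)\gamma|\lesssim\varepsilon^\beta e_{1/8}.\tag{4.10}$$

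### 4.4. The flat layer problem

We use the following consequence of Plancherel's theorem. Suppose that a Fourier or Floquet multiplier in $(Y,Z)$ takes values in the bounded operators between Hilbert spaces, and is smooth with bounded derivatives. Then it is bounded on $L^2$ with polynomial weights centered at any point. Consequently it is bounded for the *uniformly local norm*, the supremum of the $L^2$ norms over unit cells in $(Y,Z)$. It also preserves the periods of $\Sigma$.

**Lemma 4.4.** *There is $\theta>0$, independent of $\delta$, with the following property. If $S$ is supported in $\{X\le X_0\}$ and $|S|\le e_{1/2}$, there are $m_0$ and $\gamma$, linear in $S$ and periodic with $S$, such that*

$$\mathcal L_0m_0+\mathcal K_0\gamma=S,\qquad m_0=\mathcal G_0(S-\mathcal K_0\gamma+Dm_0).$$

*The functions $\gamma$ and their derivatives are $O(1)$, and $|m_0|+|\nabla m_0|\lesssim e_\theta$ for $X\le X_0$.*

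*Proof. Step 1: conjugation.* We have

$$e^{-\varphi/2}\mathcal L_0e^{\varphi/2}=\mathcal B:=-\Delta+r^2/4+\nabla^2\varphi.$$

Fix a frequency $\kappa=(l,k)\in(\mathbb R/\mathbb Z)\times\mathbb R$. Consider fields $n$ equal to $e^{ilY+ikZ}$ times a function of $(X,Y)$ which is $2\pi$-periodic in $Y$. Let $\mathcal H$ be the space of such fields with $\nabla n$ and $\bar rn$ in $L^2(\mathbb R\times(0,2\pi))$. We regard $\mathcal B$ as an operator from $e_\theta\mathcal H$ to $e_\theta\mathcal H'$, with

$$\theta=0\ \text{ if }\kappa\ne0,\qquad\theta=\tfrac14\ \text{ if }\kappa=0.$$

This operator is Fredholm. Indeed, $\nabla^2\varphi$ is a compact perturbation. The operator $-\Delta+r^2/4$ is coercive on all Fourier modes in $Y$, except the zero mode at $\kappa=0$. On that mode it is an ordinary differential operator whose only exponent at $-\infty$ is $0\neq\frac14$.

*Step 2: the cokernel.* It consists of the solutions of $\mathcal Bn=0$ in $e_{-\theta}\mathcal H$. For $l'\in l+\mathbb Z$, the substitution

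$$n_1+in_2=n_+(X)e^{il'Y},\qquad n_1-in_2=n_-(X)e^{i(l'+1)Y}$$

turns $\mathcal B$, on the first two components, into $E^*E+k^2$, where

$$E=\begin{pmatrix}\partial_X+l'&-r/2\\-r/2&\partial_X-l'-1\end{pmatrix}.$$

On the third component $\mathcal B$ is $-\partial_X^2+l'^2+k^2+r^2/4$. Thus $\mathcal B\ge k^2$, and there is no cokernel if $k\ne0$.

Let $k=0$, and let $K_{l'}$ denote the Macdonald function evaluated at $r/2$. By the recurrence relations, the solutions of $E^*n=0$ and of $En=0$ which decay at $+\infty$ are, respectively, the multiples of

$$(K_{l'},K_{l'+1})\qquad\text{and}\qquad(rK_{l'+1},-rK_{l'}).$$

The first grows at least like $r^{-1/2}$ as $r\to0$, so it is not in $e_{-\theta}L^2$. Hence elements of the cokernel satisfy $En=0$. The second solution is admissible exactly when $-1<l'<0$, if $\kappa\ne0$, and when $l'\in\{-1,0\}$, if $\kappa=0$. The third component contributes only $K_0$, at $\kappa=0$.

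Multiplication by $e^{-\varphi/2}$ gives solutions of $\mathcal L_0^*\Phi=0$. We denote the horizontal ones by $\Phi^{l'}$ and put $\Psi=e^{-\varphi/2}K_0$. As $r\to\infty$,

$$\Phi^{l'}_1=\sqrt{\pi r}\,e^{-\xi^2/2}\Big(e^{il'Y}\frac{1-e^{iY}}2+O(r^{-1})\Big),\qquad\Psi\sim\sqrt{\pi/r}\;e^{-\xi^2/2}.\tag{4.11}$$

Also $|\Phi^{l'}|\lesssim\sqrt r\,e^{-\xi^2/2}$. An $X$-derivative costs at most a factor $\langle\xi\rangle^2$ in these bounds.

*Step 3: the modes span the cokernel.* Let $\chi_n=\chi(X-n)$, where $\chi$ decreases from one to zero. Integration by parts over one period gives, for large $n$,

$$\langle\mathcal K_0\gamma,\Phi\rangle=-\int m_\gamma\cdot\big(r\cos Y\,\chi_n'\overline\Phi+2\chi_n'\partial_X\overline\Phi+\chi_n''\overline\Phi\big)\,dX\,dY.\tag{4.12}$$

There is no contribution from $-\infty$, since $m_\gamma=O(e_{1/2})$ there. We let $n\to\infty$ and use $\int e^{-\xi^2/2}dY\sim2\sqrt{\pi/r}$.

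For the first mode with unit coefficient, $m_\gamma=dt+O(W_0)$ near $Y=\pi$, and $dt=-r^{-1}(dX+O(\zeta))$. The remainder $O(W_0)$ contributes $O(r^{-1/20})$ to (4.12). By (4.11), the pairing with $\Phi^{l'}$ is $2\pi e^{-il'\pi}\ne0$. This settles the case $\kappa\ne0$.

Let $\kappa=0$. The third mode has only a third component, and (4.12) shows that its pairing with $\Psi\,dZ$ is $-2\pi$. The first two modes are horizontal. For horizontal fields, $\operatorname{curl}\mathcal L_0=L_0\operatorname{curl}$. Therefore $\nabla^\perp\Psi$ belongs to the span of $\Phi^0$ and $\Phi^{-1}$.

Up to sign, the pairing with $\nabla^\perp\Psi$ is given by (4.12) with $\operatorname{curl}m_\gamma$ and $\Psi$ in place of $m_\gamma$ and $\Phi$. Near the sheet, $\operatorname{curl}m_\gamma$ is $O(W_1)$ for the first mode and $\pm1+O(W_1)$ for the second. Since $W_1\lesssim r^{-0.49}\langle\xi\rangle^3$, the pairings are $0$ and $\pm2\pi$.

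Thus the three modes have a triangular, invertible pairing matrix with $\Phi^0$, $\nabla^\perp\Psi$ and $\Psi\,dZ$. The cokernel has dimension three. We conclude that

$$(n,\gamma)\mapsto\mathcal Bn+e^{-\varphi/2}\mathcal K_0\gamma$$

is surjective at every frequency.

*Step 4: synthesis.* After conjugation by $e_\theta e^{ilY}$, these operators act between fixed spaces and depend smoothly on $(\kappa,\theta)$. For $\mathcal K_0$ this follows from its off-diagonal decay. Since surjectivity is an open condition, every $\kappa$ has a neighborhood with a smooth right inverse for some positive $\theta$. Finitely many such neighborhoods cover $\{|k|\le2\}$.

For $|k|\ge1$ we take $\gamma=0$ and invert $\mathcal B$ with $\theta=\frac14$. The conjugated operator has real part at least $k^2-\frac1{16}$. By Gårding's inequality, its inverse and the derivatives of the inverse in $\kappa$ are uniformly bounded.

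Patch these right inverses by a partition of unity in $\kappa$, and let $\theta$ be the smallest exponent used. We obtain $e_\theta^{-1}n$ and $\gamma$ bounded in the uniformly local norm. The $Z$-spectrum of $\gamma$ is bounded, so all its derivatives are bounded. Interior estimates give the bounds for $m_0=e^{\varphi/2}n$.

Finally, $(L_0+D-r)e^{\varphi/2}\ge e^{\varphi/2}$. Hence $\mathcal G_0(S-\mathcal K_0\gamma+Dm_0)$ is $O(e^{\varphi/2})$. Write its difference from $m_0$ as $e^{\varphi/2}\tilde n$. Then $\tilde n$ is uniformly locally square integrable, and $(\mathcal B+D)\tilde n=0$. This implies $(-\Delta+1)|\tilde n|\le0$, so $\tilde n=0$. □

### 4.5. The approximate right inverse

Let $\mathbf S$ be the Banach space of continuous triples $\mathbf F=(F^\flat,F',H)$ on $\Sigma$, where $H$ is a function supported in $\{-1\le s\le0\}$. Its norm is the sum of $\sup|H|$ and the best constants in the first line of (4.9).

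**Proposition 4.5.** *There are $\delta,\beta\in(0,1)$, depending only on $d$, and for large $N$ a linear map $\mathbf F\mapsto(v,\pi_v,\Theta^\flat,\Theta',E)$, such that in $\Sigma_0$*

$$d^*dv+i_U\,dv+d\pi_v=F^\flat+F'+E,\qquad\operatorname{div}v=H,\qquad dv=\Theta^\flat+\Theta'.$$

*For $\|\mathbf F\|\le1$ the following estimates hold in $\Sigma_0$.*

1. *$|v|\lesssim e_{3\delta}\bar r^{1/100}$, and the local $C^{1/2}$ norm of $v$ on $\{|\zeta|\le1\}$ is $O(\bar r^{1/100})$.*
2. *$\Theta^\flat$ is bounded in $C^1$ and supported in $\{X\ge0,|\zeta|\le1\}$, and $|\Theta'|\lesssim e_{3\delta}W_1$.*
3. *$|\pi_v|\lesssim e_{3\delta}$ for $X\le X_0$.*
4. *$E$ is supported in $\{X\le X_0\}$, and $|E|\lesssim\varepsilon^\beta e_{3\delta}$.*

*For fixed $N$, the pair $(v,\pi_v)\in W^{2,q}\times W^{1,q}$ on $\Sigma_0$ depends continuously on $\mathbf F\in\mathbf S$ and $H\in W^{1,q}$, for $1<q<\infty$.*

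*Proof. Step 1: the vorticity.* Apply Lemma 4.3 to $(h^2F^\flat,h^2F',0)$, with result $(m_1,S)$. Apply Lemma 4.4 to $S$, and put

$$m_2=\mathcal G(S-\mathcal K_0\gamma+Dm_0),\qquad m=m_1+m_\gamma+m_2.$$

Then $\mathcal Lm=h^2(F^\flat+F'+E)$, where

$$h^2E=(\mathcal K-\mathcal K_0)\gamma+D(m_0-m_2).$$

By (4.10) and Lemma 4.2 (3), $|E|\lesssim\varepsilon^\beta e_\theta$ after decreasing $\beta$ and $\theta$. Neither exponent depends on $\delta$.

Set $\Theta^\flat=d\mu_\gamma$, $\Theta'=dm-\Theta^\flat$ and $\pi_v=d^*m+i_Um$. Then (2)–(4) hold if $3\delta\le\theta$. By Cartan's formula, the momentum equation holds for every $v$ with $dv=dm$.

*Step 2: a primitive of slow growth.* Let $\chi$ be a smooth probability density on $\mathbb R^d$, supported near the unit vector in the $X$-direction. In the coordinates $(X,Y,Z)$, define

$$v_1(x)=\int\chi(e)\int_0^\infty(i_e\,dm)(x-te)\,dt\,de.$$

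Cartan's formula gives $dv_1=dm$. This is a convolution whose kernel is homogeneous of degree $1-d$, smooth away from zero, and supported in a cone about the positive $X$-axis.

By (4.5), the integral of $|dm|$ over a ball of radius $\ell\le1$ is $O(\ell^{d-1+\delta}r^{a})$ for each $a\in[2\delta,\theta]$. Summing over dyadic shells, we find that the local $C^{\delta/2}$ norm of $v_1$ is $O(\min(r^{2\delta},r^\theta))$.

*Step 3: the divergence.* We seek $v=v_1+d(\rho^{-1/2}P)$. By (4.1), it suffices to solve on $\Sigma$

$$\mathcal AP:=\Big(\partial_s^2+\partial_Y^2+b^{-2}\partial_Z^2+\frac{\varepsilon^2}{4b^2\sinh^2\frac12}\Big)P=\rho^{1/2}h^2(H-\operatorname{div}v_1).\tag{4.13}$$

First solve this equation with the coercive operator $\mathcal A-1$ in place of $\mathcal A$. By Schauder estimates, the solution $P_1$ and its gradient are $O(\min(r^{2\delta},r^\theta))$. It remains to solve $\mathcal AP_2=-P_1$.

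The coefficients of $\mathcal A$ depend only on $s$, and $b_0^{-1}\le b\le b_0$ for an absolute constant $b_0$. At the Fourier frequency $\kappa=(l,k)$, the operator is

$$\partial_s^2-l^2-b^{-2}k^2+O(\varepsilon^2).$$

For $|\kappa|\ge4b_0\delta$, it is invertible on $e^{3\delta s}L^2(\mathbb R)$ by coercivity. For $|\kappa|\le8b_0\delta$, we invert it on $e^{\delta_1s}L^2(\mathbb R)$, where $\delta_1=9b_0^2\delta$. This is done by a Neumann series, because double integration from $-\infty$ has norm at most $\delta_1^{-2}$ on that space.

We now fix $\delta$ so that $\delta_1<\min(\theta,\frac1{100})$. Then $P_1$ belongs to both spaces, uniformly in $(Y,Z)$. A smooth partition in $\kappa$, the multiplier bound of Section 4.4 and interior estimates give

$$|P_2|+|\nabla P_2|\lesssim r^{3\delta}+r^{\delta_1}.$$

This proves the first bound in (1). On $\{|\zeta|\le2\}$, the quantities $v$, $dv$ and $\operatorname{div}v$ are $O(\bar r^{1/100})$. Interior estimates for the div-curl system give the Hölder bound. The last assertion follows from the same estimates and from $m\in W^{2,q}_{\rm loc}$. □

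## 5. Construction of the Elementary Deformation

We fix $q>4d/\beta$ and prove Proposition 3.2. After a rigid motion, $x_0=0$ and $T'=RT$. We omit the index $a$ from $(y_a,u_a)$ and from the associated pressure $\pi$, normalized to mean zero.

For $\lambda\in[R/5,R]$, we use the coordinates of Section 4 for the point $x/\lambda$, with the metric $g=(N/\lambda)^2|dx|^2$. Equation (2.1) keeps its form in this metric if the velocity 1-form is unchanged and $\pi,f,u$ are multiplied by $(\lambda/N)^2$. This conversion is understood below.

The operator of Proposition 4.5 then depends on neither $a$ nor $\lambda$. In the metric $g$, we have $y=O(\varepsilon)$, $\nabla y=O(\varepsilon^2)$, $\pi=O(\varepsilon^2)$ and $\|f\|_{C^1}=O(\varepsilon^3)$. All estimates below are uniform in $a$ and $\lambda$.

### 5.1. The coupled system

The unknowns are $\mathbf F\in\mathbf S$, which determines $v,\pi_v,\Theta^\flat,\Theta',E$, and a triple $\mathbf w=(w,\pi_w,\hat u)$ as in Lemma 2.2. We use three cutoffs:

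- $\chi_o(s)$ equals one for $s\le-1$ and zero for $s\ge0$;
- $\chi_i(\tau)$ equals zero for $\tau\le0.3$ and one for $\tau\ge0.4$;
- $\chi_c(\tau)$ equals one for $\tau\le2$ and zero for $\tau\ge2.5$.

Let $z\in\mathbf W^{2,q}_0(B_{9\lambda})$ satisfy $\operatorname{div}z=\nabla\chi_i\cdot(U+v)$ outside $\lambda T^-$. We obtain it from a fixed Bogovskii operator in the variable $x/\lambda$, after correcting the mean by a fixed bump function in $T^-$. In $\Omega\setminus\lambda T^-$, set

$$y^o=y+w-z,\qquad\pi^o=\pi+\pi_w,$$

$$y^\lambda=\chi_oy^o+\chi_i(U+v),\qquad\pi^\lambda=\chi_o\pi^o+\chi_i\pi_v.$$

Define

$$I=\mathcal N(\chi_oy^o)-\chi_o\mathcal N(y^o)+\pi^od\chi_o+\chi_i\,i_U\,d(\chi_oy^o).$$

This expression contains at most first derivatives of $y^o$, and it vanishes for $s\ge0$. Using $dU=0$ and Proposition 4.5, we can write

$$\mathcal N(y^\lambda)+d\pi^\lambda=\chi_o\big(\mathcal N(y^o)+d\pi^o\big)+\chi_i(I+F^\flat+F')+Q.\tag{5.1}$$

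Here $Q=0$ for $\tau\le0.3$, and

$$Q=E+i_v\,dv+i_v\,d(\chi_oy^o)+i_{\chi_oy^o}\,dv\qquad\text{for }\tau\ge0.4.\tag{5.2}$$

For $0.3\le\tau\le0.4$, the expression $Q$ contains no second derivatives. Each of its terms has a factor among $U,v,\nabla U,\nabla v,\pi_v,E$. These are exponentially small in $N$ there; for $\nabla v$ this holds in $L^q$, by the div-curl estimate. Likewise, $z$ is exponentially small in $\mathbf W^{2,q}$.

The equation for $y^o$ is needed only where $s<0$. We use this freedom to extend $Q$ with two vanishing moments across the layer. Let $Q_1$ equal $Q$ on $\{0.4\le\tau\le0.5\}$ and zero elsewhere. Let $Q_2$ be the corresponding part on $\{0.3\le\tau<0.4\}$. For each Cartesian component, put

$$\widetilde Q=Q_2+\partial_s^2\Big(\chi_o(s-1)\int_{-\infty}^s(s-s')\,Q_1(s')\,ds'\Big).\tag{5.3}$$

Then $\widetilde Q=Q$ outside $\lambda T$. The form

$$F^o=-\widetilde Q+\mathcal N(y+w)-\mathcal N(y^o)$$

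is supported in $\overline B_{9\lambda}$. We solve the system

$$\begin{aligned}F^\flat&=(1-\chi_o)\chi_c\,(f-i_v\Theta^\flat),\\ F'&=-I-(1-\chi_o)\chi_c\,(Q-i_v\Theta^\flat),\\ H&=-\nabla\chi_o\cdot y^o,\\ \mathbf w&=\mathcal R_a(F^o-i_w\,dw).\end{aligned}\tag{5.4}$$

The last equation gives $\mathcal N(y^o)+d\pi^o=f+u+\hat u-\widetilde Q$. Inserting (5.4) into (5.1), we obtain

$$\mathcal N(y^\lambda)+d\pi^\lambda=f+\chi_o(u+\hat u),\qquad\operatorname{div}y^\lambda=0\qquad\text{in }\Omega\setminus\lambda T^-.\tag{5.5}$$

### 5.2. Contraction

We use the norm $\varepsilon^{-1}\|\mathbf F\|+\varepsilon^{-\beta/2}\|\mathbf w\|_\varepsilon$ and work on a ball of fixed radius. Sobolev's inequality at the scale $\varepsilon$ gives, in Euclidean norms,

$$\|w\|_\infty+\varepsilon\|\nabla w\|_\infty+\varepsilon\|\pi_w\|_\infty\lesssim\varepsilon^{-d/q}\|\mathbf w\|_\varepsilon\lesssim\varepsilon^{\beta/4}.\tag{5.6}$$

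In the metric $g$, the quantities $w,\nabla w,\pi_w$ are therefore $O(\varepsilon^{1-d/q}\|\mathbf w\|_\varepsilon)$. Hence $y^o,\nabla y^o,\pi^o$ are $O(\varepsilon)$.

*The equations for $\mathbf F$.* Since $|U|\lesssim r$, we have $|I|\lesssim\varepsilon e_{1/2}$ and $|H|\lesssim\varepsilon$. By Proposition 4.5,

$$\|i_v\Theta^\flat\|_{C^{1/2}(B_1(x))}\lesssim\bar r^{1/100}\|\mathbf F\|^2,\qquad|i_v\Theta'|\lesssim\bar r^{1/100}W_1\|\mathbf F\|^2.$$

On $\{s\ge-1\}$ these bounds are admissible in (4.9). The other terms of $(1-\chi_o)Q$ are supported in $\{s\ge-1,\ X\le X_0\}$ and are $O(\varepsilon^\beta\|\mathbf F\|)$.

*The equation for $\mathbf w$.* By (5.2), $|Q_1|_g\lesssim\varepsilon^\beta e^{3\delta s}\|\mathbf F\|$. As a Euclidean force, $Q_1$ thus has size $O(\varepsilon^{\beta-3}e^{3\delta s}\|\mathbf F\|)$. The expression in parentheses in (5.3) and its first two $s$-derivatives are $O(\varepsilon^{\beta-3}\|\mathbf F\|)$. Since $\partial_s=\varepsilon\partial_\tau$, integrating by parts twice, once, or not at all gives

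$$[\widetilde Q-Q_2]_\varepsilon\lesssim\varepsilon^{\beta-1}\|\mathbf F\|.$$

The rest of $F^o$ is exponentially small. Finally, $i_w\,dw=\operatorname{div}(w\otimes w)-\frac12\nabla|w|^2$, so that

$$[i_w\,dw]_\varepsilon\lesssim\varepsilon^{-d/q}\|\mathbf w\|_\varepsilon^2.$$

All terms in (5.4) are polynomials of degree at most two in the unknowns, so the same estimates apply to differences. Let $(\dot{\mathbf F},\dot{\mathbf w})$ be the difference of two arguments. The two components of the difference of their images are bounded by constant multiples of

$$\varepsilon^\beta\|\dot{\mathbf F}\|+\varepsilon^{1-d/q}\|\dot{\mathbf w}\|_\varepsilon\qquad\text{and}\qquad\varepsilon^{\beta-1}\|\dot{\mathbf F}\|+\varepsilon^{\beta/4}\|\dot{\mathbf w}\|_\varepsilon.$$

In the chosen norm, the Lipschitz constant is therefore $O(\varepsilon^{\beta/4})$, and the image of zero is $O(1)$. We fix first the radius and then $N$, both large. Then (5.4) has a unique solution in the ball for every $(a,\lambda)$.

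For fixed unknowns, the right-hand side of (5.4) is continuous in $(a,\lambda)$. This follows from the continuity of $\mathcal R_a$ and of the given family, from $f\in\mathbf C^1$, and from the strong continuity of dilations. Since the contraction is uniform, the solution is continuous in $(a,\lambda)$.

The third equation of (5.4) shows that $H$ is continuous in $W^{1,q}$. By Proposition 4.5, $(y^\lambda,\pi^\lambda)$ is continuous in $W^{2,q}\times W^{1,q}$.

### 5.3. The homotopy

By (5.5) and the no-slip condition, $y^\lambda$ has zero flux through $\partial(\lambda T^-)$. We extend $y^\lambda$ and $\pi^\lambda$ into $\lambda T^-$, keeping $y^\lambda$ solenoidal. For this we use fixed Sobolev extension and Bogovskii operators in the variable $x/\lambda$.

Define $u^\lambda$ by (2.1). The pairs $(y^\lambda,u^\lambda)$ form a regular family in $(a,\lambda)$. Since $\lambda T^-\cup\omega\subset A$, equation (5.5) gives

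$$u^\lambda=\chi_ou\quad\text{outside }A.$$

In particular, $u^R=0$ in $RT\setminus A$.

Let $\lambda_0=R/5$, so that $\overline B_{9\lambda_0}\subset B_{2R}\subset A$. We join $(y,u)$ to $(y^R,u^R)$ in three stages.

1. Let $F^o$ and $\mathbf w$ belong to the solution of (5.4) at $\lambda_0$. For $0\le t\le1$, let $\mathbf w_t$ be the small solution of $\mathbf w_t=\mathcal R_a(tF^o-i_{w_t}dw_t)$. By the estimates above it exists, is unique and is continuous in $(a,t)$. It satisfies $\mathbf w_0=0$ and $\mathbf w_1=\mathbf w$. The state $y+w_t$ has the control $u+\hat u_t+tF^o$, which equals $u$ outside $A$.

2. The pairs $(y+w,\pi+\pi_w)$ and $(y^{\lambda_0},\pi^{\lambda_0})$ agree outside $B_{9\lambda_0}$. Interpolate linearly between them and define the control by (2.1). It changes only inside $A$.

3. Follow $(y^\lambda,u^\lambda)$ as $\lambda$ increases from $\lambda_0$ to $R$.

Throughout, the control outside $A$ is $u$ multiplied by a function with values in $[0,1]$. Outside $B_{9R}$, the velocity differs from $y$ by $O(\varepsilon^{\beta/4})$, by (5.6). For large $N$ this is less than $\epsilon_0$. This proves Proposition 3.2, and with it Theorems 3.1, 3.3 and 3.4. □
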